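# On the sensing capacity of sensor networks with contiguous coverage: the role of dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a field each sensor must see for a network to approach its sensing capacity at fixed SNR. The field is i.i.d. Bernoulli on a $d$-dimensional lattice, and the sensing diversity is the number of sites that one sensor may cover. We find, up to constant factors, the least diversity at which a fraction $1-\epsilon$ of the Shannon limit is attainable with relative Hamming distortion $\delta\le\epsilon^2$.

For sensors that compute arbitrary functions of a contiguous region, this diversity is $\epsilon^{-1}\log(1/\delta)$ on the line, $\log(1/\delta)+\log^{3/2}(1/\epsilon)$ in the plane, and $\log(1/\delta)$ in three or more dimensions. The last order is necessary even without a geometric constraint. In particular, for $d\ge2$ the error exponent per covered site does not vanish as the rate approaches capacity.

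For linear sensors and sparse fields we solve the same problem in terms of the mean number of targets seen by a sensor. The answer is $\epsilon^{-1/2}$ for scattered coverage, $\epsilon^{-1}\log(1/\delta)$ on the line, and $\epsilon^{-1}+\log(1/\delta)$ for $d\ge2$. The converse bounds hold for every placement of the sensors and every choice of sensing functions or matrices.

## I. Introduction

This paper studies what a sensor network loses when each sensor sees only a contiguous part of the field. Cameras, seismic sensors and sonars all have this restriction. The same restriction defines a convolutional code, whose outputs depend on a sliding window of the data.

We consider a Bernoulli$(\alpha)$ field $\mathbf X$ with $n$ sites, observed by $m$ sensors in unit Gaussian noise with received signal power at most $s$. The main example is the linear model

$$\mathbf Y=\sqrt{SNR}\,\mathbf G\mathbf X+\mathbf N,\qquad s=\alpha\,SNR. \tag{1}$$

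The *sensing capacity*, introduced by Rachlin, Negi and Khosla [2], is the largest ratio $n/m$ at which the field can be reconstructed to a given accuracy. As the distortion tends to zero, it is at most the Shannon limit

$$\mathcal C^*=\frac{\frac12\log(1+s)}{h_2(\alpha)} .$$

Aeron, Zhao and Saligrama [1] proved this bound for (1) and asked how capacity depends on the architecture. They called the number of sites covered by a sensor its *sensing diversity*. They argued that low diversity reduces capacity, and that random coverage is better than contiguous coverage. Both arguments compare upper bounds, so they leave open how large the losses are and whether a better design could avoid them.

We answer these questions for the best possible design. The table gives the order of the diversity needed to reach the rate $(1-\epsilon)\mathcal C^*$ with at most $\delta\alpha n$ expected errors, where $\delta\le\epsilon^2$.

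| Coverage | General sensors: sites per sensor | Linear sensors, $\alpha\to0$: targets per sensor |
|---|---|---|
| contiguous, $d=1$ | $\epsilon^{-1}\log\frac1\delta$ | $\epsilon^{-1}\log\frac1\delta$ |
| contiguous, $d=2$ | $\log\frac1\delta+\log^{3/2}\frac1\epsilon$ | $\epsilon^{-1}+\log\frac1\delta$ |
| contiguous, $d\ge3$ | $\log\frac1\delta$ | $\epsilon^{-1}+\log\frac1\delta$ |
| scattered | $\log\frac1\delta$ | $\epsilon^{-1/2}$ |

Dimension matters for the following reason. At capacity, the sensors inside a region supply on average exactly the information that the region needs. The balance fluctuates by the square root of the volume, while the sensors straddling the boundary supply a surplus proportional to the surface. The fluctuation wins on the line and the surplus wins in space. In the plane the two have the same order, and the outcome is decided by regions whose boundaries are rough on many scales.

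This competition is that of Imry and Ma [12] for random-field magnets. It also governs the matching theorems of Leighton and Shor [13] and of Shor and Yukich [14]. We show that it governs the approach to channel capacity. The planar estimate behind the exponent $3/2$ is taken from that literature.

Earlier work on sensing treats particular ensembles. Achievable rates for contiguous sensors with a fixed sensing function, in one and two dimensions, are given in [2]. Dense Gaussian matrices are now understood exactly [3], [4], [5], and converse bounds for randomly sparsified Gaussian matrices appear in [6].

In coding theory the closest result is Viterbi's error exponent for convolutional codes [7], of which our general one-dimensional entry is the counterpart. Other notions of locality constrain the parity checks instead of the encoder. They lead to bounds on density [9], bounds on minimum distance [10], and multidimensional spatial coupling [11].

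The paper is organized as follows.

1. Section II gives the set-up and the main results.
2. Section III gives lower bounds on the equivocation of a region.
3. Section IV constructs a contiguous network and bounds its probability of error.
4. Section V proves the matching converse for general sensors.
5. Sections VI and VII give upper and lower bounds on capacity for linear sensors.
6. Section VIII compares the results with existing bounds.
7. Section IX extends the general result to discrete memoryless channels.

## II. Problem Set-up

### A. Fixed SNR model

The sites form a discrete $d$-dimensional torus with $n$ points and equal side lengths. The $X_i$ are i.i.d. Bernoulli$(\alpha)$ with $0<\alpha\le\frac12$. Sensor $a$ has a fixed coverage set $V_a$ and reports

$$Y_a=f_a(\mathbf X_{V_a})+N_a,\qquad \mathbf E f_a(\mathbf X_{V_a})^2\le s,$$

where the $N_a$ are i.i.d. $\mathcal N(0,1)$. The collection $\mathbf F=(f_a)$ may be random. It is known to the decoder, and $\mathbf F,\mathbf X,\mathbf N$ are independent.

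A network is *linear* if it has the form (1), with row $a$ of $\mathbf G$ supported on $V_a$ and $\mathbf E\sum_iG_{ai}^2\le1$. After its known mean is subtracted, it satisfies the power constraint above. We write $g_{ai}=\sqrt{SNR}\,G_{ai}$, so that $\alpha\,\mathbf E\sum_i g_{ai}^2\le s$.

Logarithms are natural. We write $h_2$ for binary entropy, $h$ for differential entropy, and $\gamma_v$ for the $\mathcal N(0,v)$ density. Put

$$\varphi(x)=\tfrac12\log(1+sx),\qquad I_0=\varphi(1),\qquad \kappa_0=\varphi'(1)=\frac{s}{2(1+s)},\qquad h_\alpha=h_2(\alpha).$$

Thus $\mathcal C^*=I_0/h_\alpha$.

### B. Models of coverage and sensing diversity

A network is *contiguous with diversity $l$* if each $V_a$ lies in a cube of side $L=\lfloor l^{1/d}\rfloor$. It is *scattered with diversity $l$* if we only require $|V_a|\le l$. We denote the scattered case by $d=\infty$.

A network has *distortion $\delta$* if some decoder makes at most $\delta\alpha n$ errors in expectation. The sensing capacity is

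$$\mathcal C_d(l,\delta)=\limsup_{n\to\infty}\ \sup\{\,n/m:\ \text{a network with diversity } l\text{ and distortion }\delta\text{ exists}\,\}.$$

Define $\mathcal C_d^{\rm lin}$ in the same way for linear networks. For these we let $\alpha\to0$, keeping fixed both $s$ and the mean number of targets per sensor $\lambda=\alpha l$:

$$\Gamma_d(\lambda,\delta)=\limsup_{\alpha\to0}\ h_\alpha\,\mathcal C^{\rm lin}_d(\lambda/\alpha,\delta).$$

The Shannon limit corresponds to $\Gamma_d=I_0$. Our lower bounds on $\Gamma_d$ also hold for the limit inferior.

### C. Main results

Let

$$\Lambda_d(\epsilon,\delta)=\begin{cases}\epsilon^{-1}\log(1/\delta),&d=1,\\ \log(1/\delta)+\log^{3/2}(1/\epsilon),&d=2,\\ \log(1/\delta),&3\le d\le\infty.\end{cases}$$

**Theorem 2.1 (general sensors).** *Fix $\alpha$, $s$ and $1\le d\le\infty$. There are $c,C,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $0<\delta\le\epsilon^2$,*

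$$\mathcal C_d(l,\delta)\ge(1-\epsilon)\mathcal C^*\quad\text{if } l\ge C\Lambda_d(\epsilon,\delta),$$

$$\mathcal C_d(l,\delta)<(1-\epsilon)\mathcal C^*\quad\text{if } l\le c\Lambda_d(\epsilon,\delta).$$

For linear sensors define $\Phi(\lambda)=\mathbf E\,\varphi(K/\lambda)$, where $K$ is Poisson$(\lambda)$. The variance of $K/\lambda$ is $1/\lambda$, so Taylor's formula gives

$$c/\lambda\le I_0-\Phi(\lambda)\le C/\lambda\qquad(\lambda\ge1). \tag{2}$$

**Theorem 2.2 (linear sensors).** *The following hold for $\lambda\ge1$ and $0<\delta<1$, with constants depending only on $s$ and $d$.*

*(a) For scattered coverage,*
$$I_0-C\lambda^{-2}\le\Gamma_\infty(\lambda,\delta)\le\frac{I_0-c\lambda^{-2}}{1-\delta}.$$

*(b) For $d<\infty$, $\Gamma_d(\lambda,\delta)\le\Phi(\lambda)/(1-\delta)$. If $\delta\le\epsilon\le\epsilon_0$ and $\lambda\ge C\Lambda_d(\epsilon,\delta)$, then $\Gamma_d(\lambda,\delta)\ge(1-\epsilon)\Phi(\lambda)$.*

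*(c) Let $\epsilon\le\epsilon_0$ and $\delta\le\epsilon^2$. The infimum of the $\lambda$ with $\Gamma_d(\lambda,\delta)\ge(1-\epsilon)I_0$ is, up to constant factors,*
$$\epsilon^{-1}\log\tfrac1\delta\quad(d=1),\qquad \epsilon^{-1}+\log\tfrac1\delta\quad(2\le d<\infty),\qquad \epsilon^{-1/2}\quad(d=\infty).$$

Below, $c$ and $C$ may change from line to line, and $\epsilon$ is always sufficiently small. The constants depend on $s$ and $d$. In results about general sensors they also depend on $\alpha$.

## III. Bounds to the performance of any decoder: lower bounds

Let $Q$ be a set of sites and $u$ a uniformly random translation of the torus. If a network has distortion $\delta$, Fano's inequality at each site and the concavity of $h_2$ give

$$\mathbf E_u\,H(\mathbf X_{Q+u}\mid\mathbf Y,\mathbf F)\le|Q|\,h_2(\delta\alpha). \tag{3}$$

The next lemma bounds the same equivocation from below when the noise is atypical.

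**Lemma 3.1.** *Let $\mathcal E$ be an event of positive probability determined by the squares $N_a^2$ and by independent coin tosses. Let $W$ be a set of sites, and let $\mathcal A$ be a set of sensors that includes all those whose coverage meets $W$. Then, under the law conditioned on $\mathcal E$,*

$$H(\mathbf X_W\mid\mathbf Y,\mathbf F,\mathcal E)\ \ge\ h_\alpha|W|-\sum_{a\in\mathcal A}\Big(I_0-\kappa_0\,\mathbf E[N_a^2-1\mid\mathcal E]\Big)-\log\frac1{\Pr(\mathcal E)} .$$

*Proof.* Conditioning on $\mathcal E$ does not change the law of $(\mathbf X,\mathbf F)$. The left side is therefore at least
$$h_\alpha|W|-I(\mathbf X_W;\mathbf Y\mid\mathbf X_{W^c},\mathbf F,\mathcal E).$$

Put $U_a=f_a(\mathbf X_{V_a})$. The density of $\mathbf Y$ given $(\mathbf X,\mathbf F,\mathcal E)$ is at most $\prod_a\gamma_1(y_a-U_a)/\Pr(\mathcal E)$. Compare it with the density
$$\prod_{a\in\mathcal A}\gamma_{1+s}(y_a)\prod_{a\notin\mathcal A}\gamma_1(y_a-U_a),$$
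which does not depend on $\mathbf X_W$. This bounds the mutual information by

$$\log\frac1{\Pr(\mathcal E)}+\sum_{a\in\mathcal A}\mathbf E\Big[I_0+\frac{Y_a^2}{2(1+s)}-\frac{N_a^2}2\ \Big|\ \mathcal E\Big].$$

Given $\mathcal E$, the variable $N_a$ is symmetric and independent of $U_a$. Hence $\mathbf E[Y_a^2|\mathcal E]\le s+\mathbf E[N_a^2|\mathcal E]$, and the lemma follows. ∎

### A. Rough regions in the plane

Let $Q_M=\{1,\dots,M\}^d$. For finite $T\subset\mathbb Z^d$, let $\partial T$ be the set of nearest-neighbor edges of $\mathbb Z^d$ with exactly one end in $T$. For a function $\eta$ on $Q_M$, put

$$\eta(T)=\sum_{v\in T}\eta_v,\qquad \|\eta\|_*=\max_{\emptyset\ne T\subset Q_M}\frac{|\eta(T)|}{|\partial T|}.$$

We use the following known estimate. If $d=2$, the $Z_v$ are i.i.d. $\mathcal N(0,1)$ and $M\ge8$, then

$$c\log^{3/4}M\ \le\ \mathbf E\max_{\emptyset\ne T\subset Q_M}\frac{Z(T)}{|\partial T|}\ \le\ \mathbf E\|Z\|_*\ \le\ C\log^{3/4}M. \tag{4}$$

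It goes back to Leighton and Shor [13] and Talagrand [15]. This form is in Ding and Wirth [16, Theorem 1.6, Proposition 2.2 and eq. (11)]. They work with connected sets. Allowing all sets does not increase the maximum, because $Z(T)$ and $|\partial T|$ are both additive over components.

**Lemma 3.2.** *Let $d=2$ and $M=M_0^3$, where $M_0$ is a large integer. If the $\sigma_v$ are independent fair signs, then for every $A\ge0$,*
$$\mathbf E\max_{T\subset Q_M}\big(\sigma(T)-A|\partial T|\big)\ \ge\ c\log^{3/4}M-A .$$

*Proof.* See Appendix. ∎

### B. Comment on the proof technique

Converses for convolutional codes reveal the data outside an interval and apply a block-code bound inside it [7]. In the plane, a region of fixed shape gives only $l\ge c\log(1/\delta)$. We will instead choose the region after looking at the noise, which Lemma 3.1 permits. The random translation in (3) then removes any advantage from placing the sensors unevenly.

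## IV. Constructive upper bound to the probability of error

In this section $d<\infty$, $0<\delta\le\epsilon$, and $M$ is the power of two in $[2d/\epsilon,\,4d/\epsilon)$.

**Lemma 4.1.** *For all $b\ge1$ and $0<\kappa\le1$ there is $C=C(b,\kappa,d)$ with the following property. Let $w\ge C\Lambda_d(\epsilon,\delta)$, and let $\eta_v$, $v\in Q_M$, be independent with*

$$\mathbf E\,e^{y\eta_v}\le e^{bwy^2}\quad\text{for }|y|\le1/b. \tag{5}$$

*Then $\Pr(\|\eta\|_*>\kappa w)\le\delta^3$.*

*Proof.* See Appendix. ∎

**Lemma 4.2.** *If $l\ge C\Lambda_d(\epsilon,\delta)$, then $\mathcal C_d(l,\delta)\ge(1-\epsilon)\mathcal C^*$.*

*Proof.* **The network.** A *cell* is a cube of side $\lfloor L/3\rfloor$. Let $w$ be its volume. Pack the torus with boxes of $(M-2)^d$ cells, and estimate the remaining $o(n)$ sites by zero. Each box is sensed and decoded separately. Index its cells by $Q^\circ=\{2,\dots,M-1\}^d$.

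Put $q=wh_\alpha/I_0$. At each $v\in Q_M$ place $m_v=\lfloor v_1q\rfloor-\lfloor(v_1-1)q\rfloor$ sensors. They cover those cells of the box that are equal or adjacent to $v$. For each sensor, draw the values $f_a(x)$ independently from $\mathcal N(0,s)$. A box uses at most $M^dq$ sensors, so the rate is at least $(1-2/M)^d\,\mathcal C^*\ge(1-\epsilon)\mathcal C^*$.

**The information balance.** Let $\imath_v$ be the sum, over the sensors at $v$, of
$$\log\frac{\gamma_1(N_a)}{\gamma_{1+s}(Y_a)}=I_0+\frac{Y_a^2}{2(1+s)}-\frac{N_a^2}2 .$$
For $v\in Q^\circ$ let $j_v=-\log P(\mathbf X_v)$, where $\mathbf X_v$ is the content of cell $v$. For the other $v\in Q_M$ let $j_v=wh_\alpha$. In both cases $j_v\ge\beta w$, where $\beta=-\log(1-\alpha)$.

The values $U_a=f_a(\mathbf X_{V_a})$ are i.i.d. Gaussian and independent of $\mathbf X$. So the variables
$$\eta_v=(\imath_v-m_vI_0)-(j_v-wh_\alpha)$$
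are independent. Each is a sum of $O(w)$ independent centered subexponential terms, and hence satisfies (5).

The sum of $m_v-q$ over any segment in the first coordinate direction is at most one in absolute value. Hence $\|(m_v-q)_v\|_*\le1$. Take $\kappa=\beta/(8d)$. By Lemma 4.1, with probability at least $1-\delta^3$,

$$\|\imath-j\|_*\le\kappa w+I_0\le2\kappa w. \tag{6}$$

For nonempty $T\subset Q^\circ$, let $T^+\subset Q_M$ consist of $T$ and its neighbors. Every edge of $\partial T$ or of $\partial T^+$ has an end in $T^+\setminus T$. Both boundaries therefore have at most $2d|T^+\setminus T|$ edges. On the event (6),

$$\imath(T^+)-j(T)=(\imath-j)(T^+)+j(T^+\setminus T)\ \ge\ \frac{\beta w}2|T^+\setminus T|\ \ge\ \frac{\beta w}{4d}|\partial T|. \tag{7}$$

**Decoding.** Use the maximum a posteriori rule, and condition on $(\mathbf X,\mathbf U,\mathbf Y)$. Suppose $x'$ differs from $\mathbf X$ in exactly the cells of $T$. Its noiseless outputs are fresh independent $\mathcal N(0,s)$ variables at the sensors in $T^+$, and equal $U_a$ elsewhere. The ratio of its posterior probability to that of $\mathbf X$ thus has conditional mean
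$$\frac{P(x')}{P(\mathbf X)}\,e^{-\imath(T^+)}.$$
These means sum over $x'$ to at most $e^{j(T)-\imath(T^+)}$.

A set $T$ is determined by $\partial T$, so at most $(dM^d)^k$ sets have $|\partial T|=k$. By (7) and Markov's inequality, the box is decoded incorrectly with probability at most

$$\delta^3+\sum_{k\ge1}\big(dM^de^{-\beta w/(4d)}\big)^k\le2\delta^3 .$$

Here we used $w\ge C\log(1/\delta)$ and $M\le4d/\delta$. Since $2\delta^3\le\delta\alpha/2$, the network has distortion $\delta$ for large $n$. ∎

A network that is contiguous in dimension three is also a scattered network. The first half of Theorem 2.1 therefore holds for $d=\infty$ as well.

## V. Sensing Capacity: Upper bounds, general sensors

In this section we assume that $\delta\le\epsilon^2$ and $\mathcal C_d(l,\delta)\ge(1-\epsilon)\mathcal C^*$. Then there are arbitrarily large networks with diversity $l$, distortion $\delta$ and

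$$I_0\,m/n\le(1+2\epsilon)h_\alpha. \tag{8}$$

The next three lemmas complete the proof of Theorem 2.1.

### A. Arbitrary coverage

**Lemma 5.1.** *For $1\le d\le\infty$, we have $l\ge c\log(1/\delta)$.*

*Proof.* Reveal every site except $i$. The decoder must then distinguish two Gaussian vectors. Let $D_i$ be the squared distance between their means. By the Bretagnolle–Huber inequality, its error probability is at least $\frac\alpha2e^{-D_i/2}$.

For either value of $X_i$, the conditional second moment of $f_a$ is at most $s/\alpha$. So $\mathbf ED_i$ is at most $4s/\alpha$ times the number of sensors covering $i$. This number averages to at most $lm/n$. Jensen's inequality and (8) give $\delta\ge\frac12e^{-Cl}$. ∎

### B. Contiguous coverage on the line

We use two standard lower bounds on tails. For $0\le\tau\le\frac12$ and $k,w\ge1$,

$$\Pr\big(\chi^2_k\ge(1+\tau)k\big)\ge ce^{-C\tau^2k},\qquad \Pr\big(\mathrm{Poisson}(w)\ge(1+\tau)w\big)\ge ce^{-C\tau^2w}. \tag{9}$$

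Both follow by tilting the mean by the factor $1+\tau$ and applying the Cauchy–Schwarz inequality.

**Lemma 5.2.** *If $d=1$, then $l\ge c\,\epsilon^{-1}\log(1/\delta)$.*

*Proof.* Let $Q$ be an interval of length $R=\lceil L/\epsilon\rceil$. Let $\mathcal A$ be the set of sensors meeting $Q+u$, and put $k=|\mathcal A|$ and $\bar k=Rh_\alpha/I_0$. By (8),
$$\mathbf E_uk\le(R+L)m/n\le(1+4\epsilon)\bar k.$$

Take $\tau=8\epsilon I_0/\kappa_0$ and $\mathcal E=\{\sum_{a\in\mathcal A}N_a^2\ge(1+\tau)k\}$. If $k\le2\bar k$, then (9) gives $\Pr(\mathcal E)\ge p:=ce^{-C\epsilon L}$. By Lemma 3.1 and the nonnegativity of entropy,

$$H(\mathbf X_{Q+u}\mid\mathbf Y,\mathbf F)\ge p\Big(I_0\bar k-(1-8\epsilon)I_0k-\log\frac1p\Big).$$

This also holds when $k>2\bar k$, since the right side is then negative. Averaging over $u$ and using (3),

$$R\,h_2(\delta\alpha)\ge p\,\big(4\epsilon Rh_\alpha-C\epsilon L-C\big)\ge2p\,\epsilon Rh_\alpha .$$

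The last step holds because $\epsilon R\ge L$, and $L$ is large by Lemma 5.1. Since $\epsilon\ge\sqrt\delta$, we obtain $p\le\delta^{1/4}$. Hence $\epsilon L\ge c\log(1/\delta)$. ∎

### C. Contiguous coverage in the plane

**Lemma 5.3.** *If $d=2$, then $l\ge c\log^{3/2}(1/\epsilon)$.*

*Proof.* We may assume that $L\le\log(1/\epsilon)$. Put
$$R=\lceil\epsilon^{-1/2}\rceil,\qquad M=\lfloor\epsilon^{-1/24}\rfloor^3,$$
so that $M^2\le\epsilon^{-1/4}$. Let $Q$ be a square of $M\times M$ cells, each of side $R$. *Anchor* each sensor at a corner of a square of side $L$ containing its coverage. Let $m_v$ be the number of sensors anchored in cell $v$ of $Q+u$.

**Noisy and quiet cells.** Let $\sigma_v=1$ if the total noise energy of these $m_v$ sensors exceeds its median, and $\sigma_v=-1$ otherwise. If $m_v=0$, toss a coin. For every $u$, the $\sigma_v$ are independent fair signs, and

$$\sum_{a\text{ anchored in }v}\mathbf E[N_a^2-1\mid\sigma]=\sigma_vb_v,\qquad b_v=\mathbf E\big|\chi^2_{m_v}-\operatorname{med}\chi^2_{m_v}\big|\ge c\sqrt{m_v}.$$

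By translation invariance, $\bar b=\mathbf E_ub_v$ does not depend on $v$.

We claim that $\bar b\ge cR$. Let $m'_v$ count the sensors that meet cell $v$ but are anchored outside it. Lemma 3.1, with the sure event, gives
$$h_\alpha R^2-I_0m_v\le H(\mathbf X_v\mid\mathbf Y,\mathbf F)+I_0m_v'.$$
The right side is nonnegative. By (3) and (8), its mean over $u$ is at most $R^2h_2(\delta\alpha)+CRL\le h_\alpha R^2/4$. So $m_v\ge h_\alpha R^2/(2I_0)$ for at least half of the translations, which proves the claim.

**A region chosen from the noise.** Let $T=T(\sigma)\subset Q_M$ be any rule that does not depend on $u$. For each sign pattern, apply Lemma 3.1 with the following choices:

- $\mathcal E$ is the event that this pattern occurs, so $\Pr(\mathcal E)=2^{-M^2}$;
- $W$ is the union of the cells in $T$;
- $\mathcal A$ consists of the sensors that are anchored in $W$ or meet $W$.

A sensor of $\mathcal A$ anchored outside $W$ contributes at most $I_0+\kappa_0$ to the sum in the lemma. Its anchor is within $\ell_\infty$ distance $L$ of the boundary of $W$. Averaged over $u$, there are at most $CRL|\partial T|$ such sensors. The mean number of sensors anchored inside $W$ is exactly $|T|R^2m/n$.

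Conditioning on $\sigma$ can only reduce the equivocation of $\mathbf X_{Q+u}$. Averaging over $\sigma$ and $u$, and using (3) and (8), we get

$$M^2R^2h_2(\delta\alpha)\ \ge\ \mathbf E_\sigma\big[\kappa_0\bar b\,\sigma(T)-C_1RL|\partial T|\big]-M^2\big(2\epsilon h_\alpha R^2+\log2\big).$$

Choose $T$ to maximize the expression in square brackets. Put $A=C_1RL/(\kappa_0\bar b)$, so that $A\le CL$. Since $h_2(\delta\alpha)\le\epsilon$ and $\epsilon R^2\le2$,

$$\mathbf E\max_T\big(\sigma(T)-A|\partial T|\big)\le\frac{CM^2}{R}\le C\epsilon^{1/4}.$$

Lemma 3.2 now gives $CL\ge c\log^{3/4}M-1$. Therefore $l\ge L^2\ge c\log^{3/2}(1/\epsilon)$. ∎

## VI. Sensing Capacity: Upper bounds, linear sensors

Write $t=\log(1/\alpha)$, so that $h_\alpha\sim\alpha t$. In this section and the next, limits are taken first as $n\to\infty$ and then as $\alpha\to0$. By (3), a network with distortion $\delta$ satisfies

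$$I(\mathbf X;\mathbf Y\mid\mathbf G)\ge(1-\delta-o(1))\,nh_\alpha. \tag{10}$$

We also use the variance bound for sampling without replacement. If a set $B$ of sites contains exactly $K$ targets, then

$$\operatorname{Var}\Big(\sum_{i\in B}g_{ai}X_i\ \Big|\ K,\mathbf G\Big)\le\frac K{|B|}\sum_{i\in B}g_{ai}^2. \tag{11}$$

### A. Scattered coverage

**Lemma 6.1.** *For $\lambda\ge1$, we have $(1-\delta)\Gamma_\infty(\lambda,\delta)\le I_0-c\lambda^{-2}$.*

*Proof.* Let $Z=Y_a-\mathbf E[Y_a|\mathbf G]$, so that $\mathbf EZ^2\le1+s$. By Pinsker's inequality,

$$I_0-I(\mathbf X;Y_a|\mathbf G)\ \ge\ \mathbf E\,D(P_{Z|\mathbf G}\,\|\,\gamma_{1+s})\ \ge\ \tfrac12\,\mathbf E\big|\mathbf E[e^{\mathrm iZ}|\mathbf G]-e^{-(1+s)/2}\big|^2.$$

The characteristic function satisfies
$$\big|\mathbf E[e^{\mathrm iZ}|\mathbf G]\big|^2=e^{-1}\prod_{i\in V_a}\big(1-2\alpha(1-\alpha)(1-\cos g_{ai})\big).$$

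The function $\psi(x)=1-\cos\min(\sqrt x,\pi)$ is concave and nondecreasing, and $1-\cos g\le\psi(g^2)$. Since $\alpha|V_a|\le\lambda$, Jensen's inequality gives
$$\alpha\,\mathbf E\sum_i(1-\cos g_{ai})\le\lambda\psi(s/\lambda)\le\frac s2-\frac c\lambda .$$
A second use of Jensen's inequality gives
$$\mathbf E\big|\mathbf E[e^{\mathrm iZ}|\mathbf G]\big|\ge e^{-(1+s)/2+c/\lambda-o(1)}.$$

Hence $I(\mathbf X;Y_a|\mathbf G)\le I_0-c\lambda^{-2}+o(1)$, uniformly in $a$. Sum over the sensors and use (10). ∎

### B. Contiguous coverage

**Lemma 6.2.** *For $d<\infty$, we have $(1-\delta)\Gamma_d(\lambda,\delta)\le\Phi(\lambda)$.*

*Proof.* Fix an integer $r$, and pack the torus with cells of side $\ell=\lceil L/r\rceil$. Let $\mathbf K$ record the number of targets $K_v$ in each cell, together with the values of the $o(n)$ remaining sites. There are $O(\alpha n)$ cells, and each count has bounded entropy. Thus $H(\mathbf K)=o(nh_\alpha)$.

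Given $\mathbf K$, different cells are independent. By (11),

$$I(\mathbf X;\mathbf Y|\mathbf G)\le H(\mathbf K)+\sum_a\mathbf E\,\tfrac12\log\Big(1+\sum_v\frac{K_v}{\ell^d}\sum_{i\in v}g_{ai}^2\Big).$$

For sensor $a$, choose $(r+1)^d$ cells that include all those meeting $V_a$. Let $K$ be their total count and $\lambda_r=\alpha\ell^d(r+1)^d$ its mean. For each of these cells, $\mathbf E[K_v/\ell^d\mid K]=\alpha K/\lambda_r$.

By Jensen's inequality given $K$, the term for sensor $a$ is at most $\mathbf E\varphi(K/\lambda_r)$. This tends to $\Phi((1+1/r)^d\lambda)$ as $\alpha\to0$. Apply (10) and let $r\to\infty$. ∎

**Lemma 6.3.** *Let $d<\infty$, $\delta\le\epsilon^2$ and $\Gamma_d(\lambda,\delta)\ge(1-\epsilon)I_0$. Then $\lambda\ge c\,(\epsilon^{-1}+\log(1/\delta))$. If $d=1$, then $\lambda\ge c\,\epsilon^{-1}\log(1/\delta)$.*

*Proof.* Lemma 6.2, inequality (2) and the monotonicity of $\Gamma_d$ in $\lambda$ give $\lambda\ge c/\epsilon$.

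Let $\epsilon\le\rho\le\rho_0$, where $\rho_0$ is a small constant. Take a cube $Q$ of side $R=\lceil L/\rho\rceil$. Its mean number of targets tends to $w=\rho^{-d}\lambda$. Let $k$ be the number of sensors meeting $Q+u$. Along a sequence of networks attaining $\Gamma_d$,
$$\frac{\mathbf E_uk}t\le\frac{(R+L)^dm}{nt}\le\frac{Bw}{I_0}+o(1),\qquad B=\frac{(1+\rho)^d}{1-\epsilon}\le1+C\rho .$$

Reveal the field outside $Q+u$ and the number $K$ of targets inside. By (11), the remaining equivocation is at least
$$\Big(\log\binom{R^d}K-k\,\varphi\Big(\frac K{\alpha R^d}\Big)\Big)_+ .$$
For fixed $K$, the first term is $(K+o(1))t$. Average over $u$ by Jensen's inequality, divide by $t$, and apply Fatou's lemma. With (3), this gives

$$\delta\ \ge\ \mathbf E\big(x-B\varphi(x)/I_0\big)_+,\qquad x=K/w,\quad K\sim\mathrm{Poisson}(w).$$

By concavity, $\varphi(x)/I_0\le1+\vartheta(x-1)$, where $\vartheta=\kappa_0/I_0<1$. So, for a suitable constant $C_2$, the expression in parentheses is at least $\rho$ whenever $x\ge1+C_2\rho$. By (9),

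$$\delta\ge c\rho\,\exp\big(-C\rho^{2-d}\lambda\big).$$

Taking $\rho=\rho_0$ gives $\lambda\ge c\log(1/\delta)$. For $d=1$, take $\rho=\epsilon$ and use $\delta/\epsilon\le\sqrt\delta$. ∎

## VII. Sensing Capacity: Lower bounds, linear sensors

Both constructions divide the field into boxes of $O(1/\alpha)$ sites, each observed by $O(t)$ sensors of its own. The gains are independent, and the nonzero ones are $\mathcal N(0,s/\lambda)$.

We use the union bound over missed subsets that is standard in support recovery [18], [19]. Let $S$ be the true support in a box, with $|S|$ fixed as $\alpha\to0$. For a set $T$ of sites, let $\mathbf g_T$ be the sum of the corresponding columns of $(g_{ai})$.

Suppose the decoder has a list of supports that contains $S$ and does not depend on the gains. Suppose also that every $S'$ on the list has $|S'|=|S|$, and that $\mathbf g_{S'\setminus S}$ has the same law as $\mathbf g_{S\setminus S'}$. Let $p_T$ be the density of $\mathbf g_T+\mathbf N$, and put
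$$\imath_T=\log\frac{\prod_a\gamma_1(N_a)}{p_T(\mathbf g_T+\mathbf N)} .$$

Condition on $\mathbf N$ and the columns in $S$. A candidate with $S\setminus S'=T$ then has mean likelihood ratio $e^{-\imath_T}$ against $S$. There are at most $e^{(|T|+o(1))t}$ such candidates.

In both constructions the sensors of a box fall into finitely many i.i.d. groups, so the law of large numbers applies to $\imath_T/t$. Maximum likelihood decoding therefore succeeds with probability tending to one, provided that

$$\lim_{\alpha\to0}\ \frac{h(\mathbf g_T+\mathbf N)-h(\mathbf N)}t>|T|\qquad\text{for every nonempty }T\subset S. \tag{12}$$

### A. Contiguous coverage

**Lemma 7.1.** *If $d<\infty$, $\delta\le\epsilon$ and $\lambda\ge C\Lambda_d(\epsilon,\delta)$, then $\Gamma_d(\lambda,\delta)\ge(1-\epsilon)\Phi(\lambda)$.*

*Proof.* **The network.** Take $M$ as in Section IV, and use cells of side $\lfloor L/2\rfloor$. Their target counts $K_v$ converge to independent Poisson variables of mean $\mu=2^{-d}\lambda$. A box consists of the cells $\{2,\dots,M\}^d$.

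For $z\in Q_M$, the *window* $z$ is the set of cells $z+\{0,1\}^d$. Each cell of the box lies in $2^d$ windows. Give each window $\lceil t\mu/\Phi(\lambda)\rceil$ sensors, with Gaussian gains on those of its sites that lie in the box. Then
$$h_\alpha\,n/m\to(1-1/M)^d\,\Phi(\lambda)\ge(1-\epsilon)\Phi(\lambda).$$

**The decoder.** Given $\mathbf X$, the sensors of a window covering $k$ targets have i.i.d. $\mathcal N(0,1+sk/\lambda)$ outputs. Their empirical second moment identifies $k$ with probability tending to one. The window counts determine the cell counts, by induction from a corner of the box.

The decoder outputs zero if the estimated cell counts are not all in $[0,2\mu]$. Otherwise it uses maximum likelihood among the supports with those counts. When the counts are correct, this list has the properties required for (12).

**A good event.** For the analysis only, give the cells outside the box independent fictitious Poisson$(\mu)$ counts. Let $k_z$ be the total count of window $z$. In the limit it is Poisson$(\lambda)$, and
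$$\eta_z=\frac{\lambda\,\varphi(k_z/\lambda)}{\Phi(\lambda)}-k_z$$
is a centered $C$-Lipschitz function of $k_z$. Symmetrizing with an independent copy $k_z'$ gives
$$\mathbf Ee^{y\eta_z}\le\mathbf E\cosh\big(Cy(k_z-k_z')\big)=e^{2\lambda(\cosh Cy-1)}.$$
So (5) holds with $w=\lambda$.

Windows whose indices agree modulo 2 are disjoint. Apply Lemma 4.1 to each of the $2^d$ classes, setting the other coordinates to zero. For any fixed $\kappa>0$, this and the Poisson tail bound show that, with probability at least $1-C\delta^3$,

$$\|\eta\|_*\le\kappa\lambda\qquad\text{and}\qquad\mu/2\le K_v\le2\mu\ \text{ for every cell of every window}. \tag{13}$$

**Verification of (12).** Assume (13), and let $T\subset S$ be nonempty. Let $\theta_zk_z$ be the number of elements of $T$ in window $z$, and put $\theta_z=0$ outside $Q_M$. Since $\sum_z\theta_zk_z=2^d|T|$, condition (12) reads

$$\Sigma:=\sum_{z\in Q_M}\Big(\frac{\lambda\,\varphi(\theta_zk_z/\lambda)}{\Phi(\lambda)}-\theta_zk_z\Big)>0 .$$

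We have $\varphi(0)=0$ and $k_z/\lambda\in[\frac12,2]$, and $\varphi$ is strongly concave on $[0,2]$. Hence, for a constant $c_3>0$,

$$\Sigma\ge\sum_z\theta_z\eta_z+c_3\lambda\sum_z\theta_z(1-\theta_z).$$

Write $\|\nabla\theta\|_1$ for the sum of $|\theta_z-\theta_{z'}|$ over the edges of $\mathbb Z^d$. Integrating over the level sets of $\theta$ gives
$$\Big|\sum_z\theta_z\eta_z\Big|\le\|\eta\|_*\|\nabla\theta\|_1 .$$

Two adjacent windows share half their cells, and these cells hold at least $1/8$ of the count of each. If at most half of the shared count belongs to $T$, then $1-\theta_z$ and $1-\theta_{z'}$ are both at least $1/16$. Otherwise $\theta_z$ and $\theta_{z'}$ are both at least $1/16$. The first case also covers edges leaving $Q_M$, whose shared cells lie outside the box. In either case,
$$|\theta_z-\theta_{z'}|\le16\big(\theta_z(1-\theta_z)+\theta_{z'}(1-\theta_{z'})\big).$$

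Summing over edges gives $\|\nabla\theta\|_1\le32d\sum_z\theta_z(1-\theta_z)$. With $\kappa=c_3/(64d)$, we conclude that $\Sigma\ge\kappa\lambda\|\nabla\theta\|_1>0$.

**Distortion.** A box is decoded incorrectly with probability at most $C\delta^3+o(1)$. The number of errors is at most $|S|+2\mu(M-1)^d$. By the Cauchy–Schwarz inequality, the distortion is at most $C\delta^{3/2}+o(1)<\delta$. ∎

### B. Scattered coverage

**Lemma 7.2.** *For $\lambda\ge1$ and $\delta>0$, we have $\Gamma_\infty(\lambda,\delta)\ge I_0-C\lambda^{-2}$.*

*Proof.* We may assume that $\lambda$ is large. Fix a large number $A$, and use boxes of $\lfloor A(l-l^{2/3})\rfloor$ sites. Each gain is nonzero with probability $1/A$. With probability tending to one, all $O(t)$ rows have at most $l$ nonzero entries. We switch off any row that has more.

Let $\xi_1,\xi_2,\dots$ be independent gains, and put
$$\Psi(k)=h(\xi_1+\dots+\xi_k+N)-h(N).$$
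The increment $\Psi(k)-\Psi(k-1)$ equals $I(\xi_1;\xi_1+\dots+\xi_k+N)$, which is nonincreasing by data processing. So $\Psi(k)/k$ is nonincreasing.

Let $k_A=\lceil A\lambda+A^{2/3}\rceil$, and give each box $\lceil t(k_A+1)/\Psi(k_A)\rceil$ sensors. Then (12) holds whenever $|S|\le k_A$. The decoder estimates $|S|$ from the empirical second moment. It outputs zero if the estimate exceeds $k_A$, and otherwise uses maximum likelihood among supports of the estimated size.

The count $|S|$ converges to a Poisson$(A\lambda)$ variable. So the distortion is below $\delta$ for large $A$, and we may fix coverage sets for which this holds. The normalized rate tends to $A\lambda\Psi(k_A)/(k_A+1)$. It remains to bound $\Psi(k_A)$.

The sum $\xi_1+\dots+\xi_{k_A}+N$ is a mixture of centered Gaussians with variances $(1+s)(1+\zeta)$, where
$$\zeta=\frac s{1+s}\Big(\frac J\lambda-1\Big),\qquad J\sim\mathrm{Bin}(k_A,1/A).$$
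For large $A$ we have $0\le\mathbf E\zeta\le1/\lambda$, $\mathbf E\zeta^2\le C/\lambda$ and $\mathbf E\zeta^4\le C/\lambda^2$. Moreover,
$$\Psi(k_A)=I_0+\tfrac12\mathbf E\zeta-D(\mathbf E\gamma_{1+\zeta}\,\|\,\gamma_1).$$

Split the divergence by convexity. The event $|\zeta|>\frac12$ contributes at most $C\,\mathbf E\zeta^4$. Let $\zeta_1,\zeta_2$ be independent copies of $\zeta$ conditioned on $|\zeta|\le\frac12$. The rest is at most the $\chi^2$-divergence
$$\mathbf E(1-\zeta_1\zeta_2)^{-1/2}-1\le\tfrac12(\mathbf E\zeta_1)^2+(\mathbf E\zeta_1^2)^2\le C\lambda^{-2}.$$
Letting $A\to\infty$ proves the lemma. ∎

*Proof of Theorem 2.2.* Part (a) is Lemmas 6.1 and 7.2. Part (b) is Lemmas 6.2 and 7.1. For $d=\infty$, part (c) follows from (a) and monotonicity in $\lambda$.

For $d<\infty$, necessity in (c) is Lemma 6.3. Sufficiency follows from (2) and Lemma 7.1, applied with $\epsilon/2$, because $\log^{3/2}(1/\epsilon)\le C/\epsilon$. ∎

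## VIII. Comparison with existing bounds

**Error exponents.** Fix a small $\epsilon$, and let $\delta(l)$ be the infimum of the distortions attainable at rate $(1-\epsilon)\mathcal C^*$ with diversity $l$. Theorem 2.1 shows that, for all large $l$,

$$\frac1l\log\frac1{\delta(l)}\ \asymp\ \begin{cases}\epsilon,&d=1,\\ 1,&d\ge2,\end{cases}$$

with constants independent of $\epsilon$. The exponent of block codes is of order $\epsilon^2$ [8], and that of convolutional codes is of order $\epsilon$ [7]. For $d\ge2$ the exponent stays bounded away from zero up to capacity. Above capacity it is zero, so it is discontinuous there.

**Exact recovery.** Let one box of Lemma 4.2 fill the field, and take $\delta=1/n$. The whole field is then recovered with probability tending to one, at rate $\mathcal C^*(1-O((l/n)^{1/d}))$. The diversity is $O(\log^{3/2}n)$ in the plane and $O(\log n)$ for $d\ge3$.

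**Sensing diversity.** The function $\Phi$ is the sparse limit of the expression that [1, Lemma 8.1] gives for sparsified Gaussian matrices. Theorem 2.2 shows that it is essentially the capacity of *contiguous* linear networks. Indeed $\Gamma_d=(1+O(\delta))\Phi(\lambda)$ for $\delta=e^{-c\lambda^{2/3}}$ in the plane, and for $\delta=e^{-c\lambda}$ when $3\le d<\infty$.

Scattered networks exceed $\Phi(\lambda)$ by order $1/\lambda$. The number of targets seen by a scattered sensor is itself useful information, whereas nearby contiguous sensors all repeat the same counts. This proves the advantage of random over contiguous coverage proposed in [1], for optimized linear networks with large $\lambda$ and small distortion. For general sensors and $d\ge3$, the advantage is at most a constant factor in diversity.

We have not determined the constants in the table. The decoders search exhaustively within a box, and Theorem 2.2 concerns only the limit $\alpha\to0$.

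## IX. Other noise models

Suppose that each sensor chooses an input to a discrete memoryless channel $P(y|x)$. Let $I_0>0$ now denote the capacity of this channel and $P^*$ its optimal output law. Put $\imath(x,y)=\log(P(y|x)/P^*(y))$.

**Corollary 9.1.** *Suppose that any two inputs have a common possible output, and that for each input $x$ the variable $\imath(x,Y)$ has positive variance. Then Theorem 2.1 holds for this channel, with constants depending on the channel.*

This includes the nondegenerate binary symmetric and binary erasure channels. With $\alpha=\frac12$, it is a statement about channel codes with geometrically local encoders.

*Proof.* In Lemma 4.2, draw the values $f_a(x)$ from an optimal input law. The information densities are bounded with mean $I_0$, and the proof is unchanged.

In Lemma 5.1, suppose that $k$ sensors cover site $i$. The two output laws then have overlap at least $c^k$, which gives the same conclusion.

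For the other converses, generate $Y_a$ from the input $U_a$ and a uniform variable $N_a\in[0,1]$. Use the inverse distribution function, listing the outputs in decreasing order of $\imath(U_a,\cdot)$. Let $\omega_a$ be the sign of $N_a-\frac12$. Since $D(P(\cdot|x)\|P^*)\le I_0$,
$$\mathbf E[\imath(x,Y_a)\mid U_a=x,\omega_a]\le I_0-\Delta(x)\omega_a$$
for some $\Delta(x)>0$. So Lemma 3.1 holds for events determined by the signs and coin tosses, with $\kappa_0(N_a^2-1)$ replaced by $\kappa_a\omega_a$. Here $\kappa_a=\mathbf E\Delta(U_a)\in[c,C]$.

In Lemma 5.2, take $\tau=8\epsilon I_0/\min_x\Delta(x)$ and $\mathcal E=\{\sum_{\mathcal A}\omega_a\ge\tau k\}$. This event has probability at least $ce^{-C\tau^2k}$, and $\mathbf E[\omega_a|\mathcal E]\ge\tau$ by exchangeability.

In Lemma 5.3, let $\sigma_v$ be the majority of the signs anchored in cell $v$, with ties broken by a coin. Then $\sum_{a\text{ anchored in }v}\kappa_a\mathbf E[\omega_a|\sigma]=\sigma_vb_v$ with $b_v\ge c\sqrt{m_v}$. Both proofs now proceed as before. ∎

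## X. Appendix

### A. Proof of Lemma 3.2

Divide $Q_M$ into $M_0^2$ blocks of side $r=M_0^2$. By the Berry–Esseen theorem in $L^1$, the block sums can be coupled with independent standard Gaussians $Z_B$ so that $\mathbf E|\sigma(B)/r-Z_B|\le C/r$.

If $T$ is the union of the blocks indexed by $T_0\subset Q_{M_0}$, then $|\partial T|=r|\partial T_0|$. Hence

$$\frac{\sigma(T)}{|\partial T|}\ge\frac{Z(T_0)}{|\partial T_0|}-\sum_B\Big|\frac{\sigma(B)}r-Z_B\Big|.$$

The last sum has mean at most $C$. By (4), the variable $\varrho=\max_{T\ne\emptyset}\sigma(T)/|\partial T|$ has mean at least $c\log^{3/4}M$ for large $M_0$.

Finally, $\max_T(\sigma(T)-A|\partial T|)\ge\varrho-A$. To see this, take a set attaining $\varrho$ if $\varrho>A$, and the empty set otherwise. ∎

### B. Proof of Lemma 4.1

By (5), each $\eta_v$ is centered and has variance at most $2bw$. For any set $B$ of indices and $0<x\le1$, the Chernoff bound gives

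$$\Pr\big(|\eta(B)|>x|B|w\big)\le2e^{-x^2|B|w/(4b)}. \tag{14}$$

**The case $d=1$.** It suffices to consider intervals, so $\|\eta\|_*\le\max_k|\eta_1+\dots+\eta_k|$. By Doob's inequality, the bound (14) with $B=Q_M$ also holds for this maximum. Taking $x=\kappa/M$ gives probability at most $2e^{-\kappa^2w/(4bM)}\le\delta^3$.

**The case $d\ge3$.** Let $M=2^{k_0}$. Let $P_k$ average a function over the dyadic subcubes of side $2^k$, and put $P_{k_0+1}=0$.

Averaging one coordinate at a time gives $\|\mathbf 1_T-P_k\mathbf 1_T\|_1\le2^k|\partial T|$ for $k\le k_0$. Also $|T|\le M|\partial T|$. So $\|(P_k-P_{k+1})\mathbf 1_T\|_1\le3\cdot2^k|\partial T|$ for $0\le k\le k_0$. From the identity
$$\eta(T)=\sum_{k=0}^{k_0}\big\langle P_k\eta,\,(P_k-P_{k+1})\mathbf 1_T\big\rangle$$
we obtain
$$\|\eta\|_*\le3\sum_{k=0}^{k_0}2^k\|P_k\eta\|_\infty .$$

Apply (14) to each dyadic cube of side $2^k$, with $x=2^{-5k/4}\kappa/20$. Since $d>5/2$, each failure probability is at most $2e^{-cw}$. There are at most $2M^d$ dyadic cubes, so the total failure probability is at most $\delta^3$. If none fails, then
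$$\|\eta\|_*\le\frac{3\kappa w}{20}\sum_{k\ge0}2^{-k/4}\le\kappa w.$$

**The case $d=2$.** We use Talagrand's comparison theorem [15], in the form given in [17, §8.6]. Let $\xi$ have independent centered coordinates with subgaussian norms at most $K$, and let $Z$ be a standard Gaussian vector. For any finite set $\mathcal T$ of vectors and any $y\ge0$, with probability at least $1-2e^{-y^2}$,

$$\max_{x\in\mathcal T}|\langle\xi,x\rangle|\le CK\Big(\mathbf E\max_{x\in\mathcal T}|\langle Z,x\rangle|+y\max_{x\in\mathcal T}\|x\|_2\Big).$$

Put $\eta'_v=\eta_v\mathbf 1\{|\eta_v|\le w\}$. By (14), these variables have subgaussian norms at most $C\sqrt w$, and $\eta'=\eta$ except with probability $2M^2e^{-cw}$. By the Cauchy–Schwarz inequality, $|\mathbf E\eta_v'|\le C\sqrt w\,e^{-cw}$. Hence
$$\|\mathbf E\eta'\|_*\le CM\sqrt w\,e^{-cw}\le\kappa w/2.$$

Apply the comparison theorem to $\xi=\eta'-\mathbf E\eta'$ and the vectors $\mathbf 1_T/|\partial T|$. These have Euclidean norm at most $1/4$, because $|\partial T|\ge4\sqrt{|T|}$. By (4), with probability at least $1-2e^{-y^2}$,

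$$\|\xi\|_*\le C\sqrt w\,\big(\log^{3/4}M+y\big).$$

Take $y$ to be a small multiple of $\sqrt w$. If the constant in $w\ge C\Lambda_2(\epsilon,\delta)$ is large enough, the right side is at most $\kappa w/2$, and the total exceptional probability is at most $\delta^3$. ∎
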